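\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Dir}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Short Proofs and Corrections for Minibatch Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minibatching makes a Gibbs update cheaper, and a spectral gap bound limits the
price paid in convergence. The main theorem of De Sa, Chen, and Wong (2018) states
that their sampler MGPMH keeps a fraction $\exp(-L^2/\lambda)$ of the gap of Gibbs
sampling, where $L$ is the local maximum energy and $\lambda\ge L$ is the batch
size. In this paper, we give a short proof, from Jensen's inequality and a variance
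computation, that it keeps a fraction $\exp(-L/(2\sqrt\lambda)-L^2/(8\lambda))$ for
every $\lambda>0$. This implies the stated bound for $\lambda\le 49L^2/16$, and so
establishes the $O(DL^2+\Delta)$ cost guarantee with a better constant. The stated
bound cannot be proved on its whole range: we show that it is false at every ratio
$\lambda/L^2\ge6$. We also prove their theorem on DoubleMIN-Gibbs at full strength,
with half the exponent, and correct their theorem on MIN-Gibbs.
\end{abstract}

\section{Introduction}

A Gibbs sampler on a factor graph updates one variable at a time. If that variable
has $D$ possible values and touches $\Delta$ factors, the update costs
$O(D\Delta)$. \citet{desa2018} proposed three samplers that evaluate random subsets
of the factors instead. Their headline result separates $D$ from $\Delta$: the
sampler MGPMH has a spectral gap within a constant factor of that of Gibbs sampling,
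at a cost of $O(DL^2+\Delta)$ per step. This rests on their Theorem~4, which we
regard as their main theorem. It states that the gaps $\bar\gamma$ of MGPMH and
$\gamma$ of Gibbs sampling satisfy
\begin{equation}\label{eqnClaim}
  \bar\gamma\ge\exp(-L^2/\lambda)\cdot\gamma
  \qquad\text{for every batch size }\lambda\ge L.
\end{equation}

The published argument spends several pages bounding an exponential moment of a
maximum of correlated sums. Our approach is to take a logarithm first. The problem
then splits into the variance of one Poisson sum and the moment generating function
of another, and both are explicit.

The shorter argument also exposes an error. \emph{Statement \eqref{eqnClaim} is
false for large batches, so we do not prove it at full strength.} The minibatch
noise has size $L/\sqrt\lambda$, and it causes rejections at that order, whereas
\eqref{eqnClaim} allows a loss of only $L^2/\lambda$. We prove a replacement with
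the right order at every batch size. Table~\ref{tabSummary} compares the results.
Our contributions are as follows.
\begin{itemize}
\item We give a short proof of a gap bound for MGPMH. It implies \eqref{eqnClaim}
  for $\lambda\le49L^2/16$, which includes the setting $\lambda=L^2$ behind the
  headline result.
\item We refute \eqref{eqnClaim} at every ratio $\lambda/L^2\ge6$, and show that
  both terms in our exponent are needed.
\item We handle the other two samplers with one lemma. This strengthens Theorem~6
  of \cite{desa2018} and identifies a missing hypothesis in its Theorem~2.
\end{itemize}

\begin{table}[t]
\caption{Lower bounds on $\bar\gamma/\gamma$. Here $\sigma=L/\sqrt\lambda$, the
number $\delta$ bounds the error of the energy estimator, and $\pi_{\max}$ is the
largest probability of a state. DoubleMIN-Gibbs is compared with MGPMH, and the
other two with Gibbs sampling.}
\label{tabSummary}
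\begin{center}
\begin{tabular}{llll}
\toprule
\textbf{Algorithm} & \textbf{Stated in \cite{desa2018}} & \textbf{Proved here}
  & \textbf{The stated bound is}\\
\midrule
MGPMH & $e^{-\sigma^2}$ & $e^{-\sigma/2-\sigma^2/8}$
  & true if $\sigma\ge4/7$; false in general\\
MIN-Gibbs & $e^{-6\delta}$ & $e^{-4\delta}(1-\pi_{\max})$
  & true if $\pi_{\max}\le1-e^{-2\delta}$; false in general\\
DoubleMIN-Gibbs & $e^{-4\delta}$ & $e^{-2\delta}$ & true\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Background and Definitions}

We work in the setting of \cite{desa2018}. The state space is
$\Omega=\{1,\ldots,D\}^n$ with $D\ge2$. A finite collection $\Phi$ of nonnegative
functions on $\Omega$, the \emph{factors}, defines an energy and a target
distribution,
\[
  \textstyle\zeta(x)=\sum_{\phi\in\Phi}\phi(x),\qquad\pi(x)\propto\exp(\zeta(x)).
\]
Let $A[i]$ be the set of factors that depend on variable $i$, and let
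$M_\phi=\max_x\phi(x)$. The \emph{local maximum energy} is
$L=\max_i\sum_{\phi\in A[i]}M_\phi$, which we assume is positive. The
\emph{maximum degree} is $\Delta=\max_i|A[i]|$.

Once a state $x$ and a variable $i$ are fixed, we write $x_w$ for $x$ with variable
$i$ set to $w$, and
\[
  \textstyle p(w)\propto\pi(x_w)\propto\exp\big(\sum_{\phi\in A[i]}\phi(x_w)\big)
\]
for the conditional distribution of that variable. \emph{Gibbs sampling} picks $i$
uniformly and moves to $x_v$ with probability $p(v)$.

A finite chain $T$ is \emph{reversible} with respect to a positive distribution
$\pi$ if $\pi(x)T(x,y)$ is symmetric; $\pi$ is then stationary. Its \emph{spectral
gap} $\gamma$ is one minus its second largest eigenvalue. We use the standard
variational formula \cite[Chapter~13]{levin2009}
\begin{equation}\label{eqnGap}
  \gamma=\min_{f\text{ nonconstant}}\frac{\Dir(f)}{\Var_\pi f},\qquad
  \Dir(f)=\frac12\sum_{x,y}\pi(x)T(x,y)\,(f(x)-f(y))^2.
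\end{equation}
Taking $f$ to be the indicator of a state $x$ gives
\begin{equation}\label{eqnLeave}
  1-T(x,x)\ge(1-\pi(x))\,\gamma.
\end{equation}

\subsection{Related Work}

The closest work is \cite{desa2018} itself. The algorithms and their stationary
distributions are due to its authors. So is the plan of comparing transition
probabilities and using the Poisson moment generating function. They apply Jensen's
inequality to a reciprocal, where we apply it to a logarithm. We use none of their
results without proof, and we know of no later proof or correction of
\eqref{eqnClaim}.

Several later papers treat related chains. \citet{zhang2019} give the factor
$\exp(-4L^2/\lambda)$ for Poisson-Gibbs, which has no rejection step; our
counterexamples do not concern it. The bound of \citet{zhang2020} for TunaMH has a
square-root term in its exponent, as ours does. \citet{yuan2024} simplify the
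analysis of PoissonMH and TunaMH through total variation distance. Their lower
bound controls noise in the acceptance step, while the noise in MGPMH is in the
proposal. \citet{qin2023} bound the gap of a Metropolis-within-Gibbs chain by the
gaps of its single-variable updates, which for MGPMH would still have to be
estimated.

MIN-Gibbs and DoubleMIN-Gibbs are chains of pseudo-marginal type
\cite{andrieu2009}. Our Lemma~\ref{lemmaCache} adapts Propositions~8 and~10 of
\citet{andrieu2015}. The variance decomposition in its proof, and the observation
that holding probabilities matter on discrete spaces, are theirs.

\section{Minibatch-Gibbs-Proposal MH}

MGPMH, shown in Algorithm~\ref{algMGPMH}, builds an approximation $\psi$ to $p$
from one minibatch and uses it as a Metropolis-Hastings proposal.\footnote{The
pseudocode in \cite{desa2018} leaves implicit that $\epsilon_w$ is evaluated at
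$x_w$. We follow the formula in its appendix.}

\begin{algorithm}[t]
\caption{One step of MGPMH \cite{desa2018}}
\label{algMGPMH}
\begin{algorithmic}
\STATE \textbf{given:} state $x$, batch size $\lambda>0$
\STATE pick a variable $i$ uniformly, and let $u=x(i)$
\STATE draw independent $s_\phi\sim\mathrm{Poisson}(\lambda M_\phi/L)$ for
  $\phi\in A[i]$
\STATE let $\psi(w)\propto\exp(\epsilon_w)$, where
  $\epsilon_w=\sum_{\phi\in A[i]}\frac{s_\phi L}{\lambda M_\phi}\phi(x_w)$
\STATE draw $v\sim\psi$, and move to $x_v$ with probability
  $\min\big(1,\frac{p(v)\psi(u)}{p(u)\psi(v)}\big)$
\end{algorithmic}
\end{algorithm}

Let $\bar T$ and $T$ be the transition matrices of MGPMH and Gibbs sampling. For
$v\ne u=x(i)$ we have $T(x,x_v)=p(v)/n$, and so
\begin{equation}\label{eqnRatio}
  \bar T(x,x_v)
  =\frac1n\,\E\min\left(\psi(v),\frac{p(v)\psi(u)}{p(u)}\right)
  =T(x,x_v)\cdot\E\min\left(\frac{\psi(u)}{p(u)},\frac{\psi(v)}{p(v)}\right).
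\end{equation}
The following lemma bounds the last factor.

\begin{lemma}\label{lemmaJensen}
Suppose that $\psi(w)\propto p(w)e^{\eta_w}$, where the random variables
$\eta_1,\ldots,\eta_D$ satisfy $\E\eta_w=0$ and $\E e^{\eta_w}\le e^B$ for all $w$.
If $\Var(\eta_u-\eta_v)\le\sigma^2$ for some $\sigma\ge0$, then
\[
  \E\min\left(\frac{\psi(u)}{p(u)},\frac{\psi(v)}{p(v)}\right)\ge e^{-\sigma/2-B}.
\]
\end{lemma}
\begin{proof}
Call the minimum $R$, and let $W=\sum_wp(w)e^{\eta_w}$. Then
\[
  \log R=\tfrac12(\eta_u+\eta_v)-\tfrac12|\eta_u-\eta_v|-\log W.
\]
The first term has mean zero, $\E|\eta_u-\eta_v|\le\sigma$, and
$\E\log W\le\log\E W\le B$. Hence $\log\E R\ge\E\log R\ge-\sigma/2-B$.
\end{proof}

The lemma allows any dependence among the $\eta_w$, and $D$ does not appear in its
conclusion. Applying it to the minibatch errors gives our main result.

\begin{theorem}\label{thmMGPMH}
For every $\lambda>0$, MGPMH is reversible with respect to $\pi$. Its spectral gap
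$\bar\gamma$ and the gap $\gamma$ of Gibbs sampling satisfy
\[
  \bar\gamma\ge\exp\left(-\frac{L}{2\sqrt\lambda}-\frac{L^2}{8\lambda}\right)
  \cdot\gamma.
\]
In particular, $\bar\gamma\ge\exp(-L^2/\lambda)\cdot\gamma$ whenever
$\lambda\le49L^2/16$.
\end{theorem}

A step uses at most $\lambda$ factors on average to compute each $\epsilon_w$, and
at most $\Delta$ factors to compute $p(v)/p(u)$. Setting $\lambda=L^2$ therefore
gives $O(DL^2+\Delta)$ factor evaluations per step, as in \cite{desa2018}. The
guaranteed gap ratio there improves from $e^{-1}\approx0.37$ to
$e^{-5/8}\approx0.54$. The guarantee also still tends to $1$ as
$\lambda\to\infty$.

\paragraph{Tightness of the bound.}
Could a more careful argument recover all of \eqref{eqnClaim}? The next result
shows that it could not.

\begin{proposition}\label{propTight}
Fix $\sigma>0$, and let $\lambda\to\infty$ with $L=\sigma\sqrt\lambda$, so that
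eventually $\lambda\ge L$.
\begin{enumerate}
\item[(a)] For every $n$, there are graphs with $D=2$ on which
  $\lim\bar\gamma/\gamma\le1-\sigma(1-\sigma^2/6)/\sqrt{2\pi}$. This is strictly
  less than $e^{-\sigma^2}$ whenever $\lambda/L^2=\sigma^{-2}\ge6$.
\item[(b)] There are graphs on which $\limsup\bar\gamma/\gamma\le e^{-\sigma^2/8}$.
\end{enumerate}
\end{proposition}

Letting $\sigma\to0$ in (a) and $\sigma\to\infty$ in (b), we see that any universal
bound $\bar\gamma\ge\exp(-c_1\sigma-c_2\sigma^2)\gamma$ needs
$c_1\ge1/\sqrt{2\pi}\approx0.399$ and $c_2\ge1/8$. Theorem~\ref{thmMGPMH} has
$c_1=1/2$ and $c_2=1/8$. In particular, to guarantee a gap ratio of $1-\tau$ for
small $\tau$, the batch size must be of order $L^2/\tau^2$, where \eqref{eqnClaim}
would suggest $L^2/\tau$.

The proof of \eqref{eqnClaim} in \cite{desa2018} fails where it moves the
coefficient $s_\phi L/(\lambda M_\phi)-1$ out of a maximum. That step needs the
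coefficient to be nonnegative, but it equals $-1$ for each factor outside the
minibatch.

\section{MIN-Gibbs and DoubleMIN-Gibbs}

The other two samplers store an estimate $\xi$ of the current energy. For each $x$
they are given a finitely supported distribution $\mu_x$ of estimates, and their
states are the pairs $(x,\xi)$ with $\mu_x(\xi)>0$. As in Theorems~2 and~6 of
\cite{desa2018}, we assume that $|\xi-\zeta(x)|\le\delta$ for all such pairs.
Define
\[
  b(x,\xi)=e^{\xi-\zeta(x)}\in[e^{-\delta},e^{\delta}],\qquad
  \bar\pi(x,\xi)=\frac1c\,\pi(x)\mu_x(\xi)\,b(x,\xi),
\]
where $c$ normalizes $\bar\pi$. One comparison covers both samplers.

\begin{lemma}\label{lemmaCache}
Let $T$ be reversible with respect to $\pi$, with gap $\gamma$. Let $K$ be a
nonnegative matrix that agrees with $T$ off the diagonal and has all row sums at
least $\kappa\ge0$. Suppose that $\bar T$ is reversible with respect to $\bar\pi$,
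and that for some $\beta>0$ and all $(x,\xi)\ne(y,\xi')$,
\[
  c\,\bar\pi(x,\xi)\,\bar T((x,\xi),(y,\xi'))
  \ge\beta\,\pi(x)K(x,y)\,\mu_x(\xi)\mu_y(\xi').
\]
Then the gap of $\bar T$ is at least $\beta e^{-\delta}\min(\gamma,\kappa)$.
\end{lemma}

\emph{MIN-Gibbs} picks $i$ uniformly, sets $\xi_{x(i)}=\xi$, and draws independent
$\xi_w\sim\mu_{x_w}$ for $w\ne x(i)$. It then moves to $(x_v,\xi_v)$ with
probability proportional to $e^{\xi_v}$.

\begin{theorem}\label{thmMIN}
MIN-Gibbs is reversible with respect to $\bar\pi$. Its gap $\bar\gamma$ and the gap
$\gamma$ of Gibbs sampling satisfy
\[
  \bar\gamma\ge e^{-4\delta}(1-\pi_{\max})\cdot\gamma,
  \qquad\text{where}\quad
  \pi_{\max}=\max_x\pi(x)\le\big(1+(D-1)e^{-L}\big)^{-n}.
\]
\end{theorem}

This gives the factor $e^{-6\delta}$ stated in \cite{desa2018} whenever
$\pi_{\max}\le1-e^{-2\delta}$. For fixed $L$ and $\delta>0$, that covers all graphs
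with enough variables. Some condition is necessary, because MIN-Gibbs cannot
replace its stored estimate while $x$ stays fixed.

\begin{proposition}\label{propMIN}
For every $n$ and $\delta>0$, the ratio $\bar\gamma/\gamma$ for MIN-Gibbs can be
arbitrarily small, even if $\E_{\xi\sim\mu_x}e^\xi=e^{\zeta(x)}$ for all $x$.
\end{proposition}

\paragraph{Using two minibatches.}
\emph{DoubleMIN-Gibbs} generates $i$, $u$, $\psi$ and $v$ as in
Algorithm~\ref{algMGPMH}. It then draws $\xi'\sim\mu_{x_v}$ and moves to
$(x_v,\xi')$ with probability $\min(1,e^{\xi'-\xi}\psi(u)/\psi(v))$. It draws a new
estimate even when $v=u$, and for this reason it needs no extra hypothesis.

\begin{theorem}\label{thmDouble}
DoubleMIN-Gibbs is reversible with respect to $\bar\pi$. Its gap $\bar\gamma$ and
the gap $\gamma$ of MGPMH with the same $\lambda$ satisfy
$\bar\gamma\ge e^{-2\delta}\cdot\gamma$.
\end{theorem}

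This contains Theorem~6 of \cite{desa2018}, which has the factor $e^{-4\delta}$.
The published proofs for both samplers fix a single estimate for each state. Doing
so drops the terms of the variance that compare two estimates at the same state.
The row sums in Lemma~\ref{lemmaCache} control exactly those terms.

\section{Conclusion}

We bounded the spectral gap of MGPMH by averaging the logarithm of its transition
ratio. The argument is short, holds at every batch size, and confirms that batches
of size $L^2$ lose only a constant factor. It proves \eqref{eqnClaim} for
$\lambda/L^2\le49/16$, and our examples refute \eqref{eqnClaim} for
$\lambda/L^2\ge6$. We have not decided the ratios in between. For the samplers that
store an estimate, we treated estimators of bounded error, as the original theorems
do. We make no claim about their high-probability extension to unbounded
estimators.

\appendix
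\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thmMGPMH}]
Fix $x$ and $i$; sums over $\phi$ run over $A[i]$. Neither $p$ nor the law of
$\psi$ depends on $x(i)$, so the last factor in \eqref{eqnRatio} is the same for a
move and its reverse. Thus $\bar T$ inherits reversibility from $T$.

Let $t=L/\lambda$, $\sigma=L/\sqrt\lambda$ and $m_\phi=\E s_\phi=M_\phi/t$. Then
$\sum_\phi m_\phi\le\lambda$ and $\lambda t^2=\sigma^2$. For a constant $\theta$
chosen below, set
\[
  z_{\phi,w}=\frac{t\,\phi(x_w)}{M_\phi}-\theta\in[-\theta,t-\theta],\qquad
  \eta_w=\sum_\phi(s_\phi-m_\phi)\,z_{\phi,w}.
\]
We have $\epsilon_w=\sum_\phi\phi(x_w)+\eta_w+\theta\sum_\phi(s_\phi-m_\phi)$. The
last term does not depend on $w$, so $\psi(w)\propto p(w)e^{\eta_w}$. Write
$h(z)=e^z-1-z\ge0$. Since the $s_\phi$ are independent Poisson variables,
$\E\eta_w=0$ and
\begin{align*}
  \Var(\eta_u-\eta_v)&=\sum_\phi m_\phi(z_{\phi,u}-z_{\phi,v})^2
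    \le\lambda t^2=\sigma^2,\\
  \log\E e^{\eta_w}&=\sum_\phi m_\phi\,h(z_{\phi,w})\le\lambda H,
    \qquad\text{where }H=\max_{[-\theta,t-\theta]}h.
\end{align*}
By Lemma~\ref{lemmaJensen} and \eqref{eqnRatio},
$\bar T\ge e^{-\sigma/2-\lambda H}\,T$ off the diagonal. Hence
$\bar\gamma\ge e^{-\sigma/2-\lambda H}\gamma$ by \eqref{eqnGap}.

It remains to choose $\theta$. The choice $\theta=t$ gives $H\le t^2/2$, which
already proves \eqref{eqnClaim} for $\lambda\le L^2$. For the sharp constant, take
$\theta=\log((e^t-1)/t)$. The convex function $h$ then has the same value at both
endpoints, so with $r=t/2$,
\[
  H=h(-\theta)=(r\coth r-1)+\log\frac{\sinh r}{r}
  \le\frac{r^2}3+\frac{r^2}6=\frac{t^2}8.
\]
Here $r\cosh r\le(1+r^2/3)\sinh r$ by comparing Taylor coefficients, and
integrating the resulting bound $\coth r-1/r\le r/3$ bounds the
logarithm.\footnote{This estimate is classical: $e^H$ is Specht's ratio
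\cite{specht1960}, and $t^2/8$ is the constant in Hoeffding's lemma
\cite{hoeffding1963}.}
Thus $\lambda H\le\sigma^2/8$. Finally, $\sigma/2+\sigma^2/8\le\sigma^2$ exactly
when $\sigma\ge4/7$, that is, when $\lambda\le49L^2/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propTight}]
Again let $t=L/\lambda=\sigma/\sqrt\lambda$.

(a) Give each variable $i$ the two factors $\frac L2\mathbf 1[x(i)=1]$ and
$\frac L2\mathbf 1[x(i)=2]$. The local maximum energy is $L$, and $\pi$ is uniform.
The estimates are $\epsilon_w=ts_w$, where $s_1,s_2$ are independent
$\mathrm{Poisson}(\lambda/2)$ variables. The last factor in \eqref{eqnRatio} is the
same for all moves, so \eqref{eqnGap} gives the exact formula
\begin{equation}\label{eqnExact}
  \frac{\bar\gamma}{\gamma}=\E\,\frac{2}{1+e^{t|s_1-s_2|}}
  =1-\E\tanh\frac{t|s_1-s_2|}2.
\end{equation}
This already gives a finite counterexample to \eqref{eqnClaim}. For $\lambda=1$ and
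$L=1/8$, the event $s_1+s_2=1$ has probability $e^{-1}$, so
$\bar\gamma/\gamma\le1-e^{-1}\tanh(1/16)<0.98<e^{-1/64}$.

By the central limit theorem, $t(s_1-s_2)$ converges in distribution to $\sigma Z$,
where $Z$ is standard normal. Since $\tanh$ is bounded and continuous, and
$\tanh z\ge z-z^3/3$ for $z\ge0$, the ratio \eqref{eqnExact} converges to
\[
  1-\E\tanh\frac{\sigma|Z|}2
  \le1-\frac\sigma2\E|Z|+\frac{\sigma^3}{24}\E|Z|^3
  =1-\frac{\sigma}{\sqrt{2\pi}}\left(1-\frac{\sigma^2}6\right).
\]
If $\sigma^2\le1/6$, this is less than $1-0.38\sigma$. On the other hand,
rearranging $\tanh(\sigma^2/2)\le\sigma^2/2$ gives
\[
  1-e^{-\sigma^2}\le\sigma\cdot\frac{\sigma}{1+\sigma^2/2}
  \le\frac{12}{13\sqrt6}\,\sigma<0.38\,\sigma,
\]
where we used that $\sigma/(1+\sigma^2/2)$ increases on $[0,1]$.

(b) Take one variable, so that $\gamma=1$. Label its $D=2^k+1$ values by the
vectors in $\{-1,1\}^k\cup\{0\}$, and use the $2k$ factors
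$\phi_{j,\pm}(w)=\frac L{4k}(1\pm w_j)$. Again the local maximum energy is $L$ and
$\pi$ is uniform. The counts $s_{j,\pm}$ have mean $\lambda/(2k)$. With
$d_j=s_{j,+}-s_{j,-}$, we have $\psi(w)\propto\exp(\frac t2\sum_jd_jw_j)$, and so
$\psi(0)\le2^{-k}\prod_j\sech(td_j/2)$.

By \eqref{eqnRatio}, each move out of $0$ has probability at most $\E\psi(0)$.
Also $|d_j|=1$ with probability at least $(\lambda/k)e^{-\lambda/k}$. Applying
\eqref{eqnLeave} to $\bar T$ at the state $0$ gives
\[
  \bar\gamma\le D\,\E\psi(0)\le(1+2^{-k})
  \left(1-\frac\lambda ke^{-\lambda/k}\big(1-\sech(t/2)\big)\right)^k.
\]
Take $k=\lceil\lambda^2\rceil$. Since $\lambda(1-\sech(t/2))\to\sigma^2/8$, the
right side tends to $e^{-\sigma^2/8}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemmaCache}]
Given $f$, let $g(x)$ and $V(x)$ be the mean and variance of $f(x,\xi)$ for
$\xi\sim\mu_x$. For independent $\xi\sim\mu_x$ and $\xi'\sim\mu_y$, including when
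$x=y$,
\[
  \E(f(x,\xi)-f(y,\xi'))^2=(g(x)-g(y))^2+V(x)+V(y).
\]
Let $\nu(x,\xi)=\pi(x)\mu_x(\xi)$, and let $\Dir$ and $\bar\Dir$ be the forms in
\eqref{eqnGap} for $T$ and $\bar T$. The hypothesis and the symmetry of
$\pi(x)K(x,y)$ give
\[
  c\,\bar\Dir(f)\ge\beta\big(\Dir(g)+\kappa\,\E_\pi V\big)
  \ge\beta\min(\gamma,\kappa)\big(\Var_\pi g+\E_\pi V\big)
  =\beta\min(\gamma,\kappa)\Var_\nu f.
\]
Since $c\bar\pi\le e^\delta\nu$, we also have
$c\Var_{\bar\pi}f\le c\,\E_{\bar\pi}(f-\E_\nu f)^2\le e^\delta\Var_\nu f$.
Dividing and using \eqref{eqnGap} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMIN}]
Let $T$ be the Gibbs chain, and let $y=x_v$ with $v\ne u=x(i)$. Write
$b_w=b(x_w,\xi_w)$, with $\xi_u=\xi$ and $\xi_v=\xi'$ held fixed. Since
$e^{\xi_w}\propto p(w)b_w$,
\[
  c\,\bar\pi(x,\xi)\,\bar T((x,\xi),(y,\xi'))
  =\pi(x)T(x,y)\,\mu_x(\xi)\mu_y(\xi')\cdot\E\,\frac{b_ub_v}{\sum_wp(w)b_w},
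\]
where the expectation is over the remaining $\xi_w$. This expression is symmetric
in the two states, and there are no other moves between distinct states, so the
chain is reversible. The expectation is at least $e^{-3\delta}$. We apply
Lemma~\ref{lemmaCache} with $\beta=e^{-3\delta}$ and with $K$ equal to $T$ with its
diagonal set to zero. By \eqref{eqnLeave}, we may take
$\kappa=(1-\pi_{\max})\gamma$.

Finally, $\sum_{\phi\in A[i]}\phi$ takes values in $[0,L]$, so every conditional
probability $p(w)$ is at most $(1+(D-1)e^{-L})^{-1}$. By averaging, the same bound
holds when we condition on only some of the other variables. The chain rule then
bounds $\pi_{\max}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propMIN}]
Let $D=2$, and give each variable $i$ the single factor $L\cdot\mathbf 1[x(i)=1]$.
The variables are independent, so the Gibbs chain is an average of $n$ commuting
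projections. Its eigenvalues are therefore multiples of $1/n$, and
irreducibility gives $\gamma\ge1/n$. Let $\xi-\zeta(x)$ equal $\delta$ with
probability $1/(1+e^\delta)$ and $-\delta$ otherwise. Then $\E e^\xi=e^{\zeta(x)}$,
and $\bar\pi$ has marginal $\pi$.

Let $x^*=(1,\ldots,1)$, and let $f$ be the indicator of the state
$(x^*,\zeta(x^*)+\delta)$. MIN-Gibbs can enter this state only from a state with
$x\ne x^*$, so $\bar\Dir(f)\le1-\pi(x^*)$. As $L\to\infty$ this tends to $0$, while
$\Var_{\bar\pi}f\to e^\delta/(1+e^\delta)^2>0$. Hence $\bar\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmDouble}]
Now let $T$ be the MGPMH chain. Let $K(x,y)$ be the probability that it proposes and
accepts $y$ from $x$, including when $y=x$. Thus
\[
  \pi(x)K(x,y)=\frac1n\sum_i\E\min\big(\pi(x)\psi(y(i)),\ \pi(y)\psi(x(i))\big),
\]
where the sum is over those $i$ for which $x$ and $y$ agree outside variable $i$.
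For $(x,\xi)\ne(y,\xi')$, the acceptance rule of DoubleMIN-Gibbs gives
\[
  c\,\bar\pi(x,\xi)\,\bar T((x,\xi),(y,\xi'))
  =\frac{\mu_x(\xi)\mu_y(\xi')}n\sum_i
  \E\min\big(b(x,\xi)\pi(x)\psi(y(i)),\ b(y,\xi')\pi(y)\psi(x(i))\big).
\]
This is symmetric, so the chain is reversible. Comparing the two displays shows
that Lemma~\ref{lemmaCache} applies with $\beta=e^{-\delta}$.

It remains to show that we may take $\kappa=\gamma$. Fix $x$, condition on $i$ and
$\psi$, and let $u=x(i)$. MGPMH proposes and accepts $x$ itself with probability
$\psi(u)$. Since $p(u)\ge\pi(x)$, it leaves $x$ with probability at most
\[
  \sum_{v\ne u}\frac{p(v)\psi(u)}{p(u)}=\psi(u)\,\frac{1-p(u)}{p(u)}
  \le\psi(u)\,\frac{1-\pi(x)}{\pi(x)}.
\]
Averaging gives $K(x,x)\ge(1-T(x,x))\,\pi(x)/(1-\pi(x))$. Therefore, by
\eqref{eqnLeave},
\[
  \sum_yK(x,y)=1-T(x,x)+K(x,x)\ge\frac{1-T(x,x)}{1-\pi(x)}\ge\gamma.\qedhere
\]
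\end{proof}

\end{document}
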